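# Polynomially Many Views Suffice for View and Index Selection When View Sizes Grow Geometrically

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact methods for the OLAP view- and index-selection problem begin by pruning the $2^k$ views of a data cube with $k$ attributes. The known lossless rule keeps the unions of the $m$ workload queries, and these can be exponentially many. We show that polynomially many views suffice when view sizes are *$d$-expanding* for a fixed $d>1$, meaning that deleting an attribute from a view smaller than the raw data divides its size by at least $d$. The product estimate for independent attributes has this property. Under this assumption we compute, in polynomial time and from the workload alone, a list of $m^{O(1)}$ views that contains the views of an optimal solution for every storage limit and all query frequencies. For large $d$ the exponent is $1+\Theta(1/d)$. Two algorithms follow under the same assumption. One takes polynomial time, respects the storage limit, and obtains a $1-1/e-\varepsilon$ fraction of the optimal benefit, which is best possible unless P = NP. The other comes within a factor $1+\varepsilon$ of the optimal query cost using $O(\log(m/\varepsilon))$ times the storage, and takes polynomial time when each query compares $O(\log m)$ attributes with constants.

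**Keywords:** Integer programming, Approximation algorithms, Materialized views, Index selection, OLAP

## 1 Introduction

A data warehouse answers aggregate queries quickly by storing precomputed views and indexes on them. Storage is limited, so the designer must choose which of these to keep. With $k$ attributes there are $2^k$ views, and the standard greedy and integer programming (IP) methods work with an explicit list of candidates. The length of that list limits the instances they can handle.

Asgharzadeh Talebi, Chirkova and Fathi (2013) asked how far the search space can be reduced without losing a global optimum. For views, they showed that it suffices to keep the unions of workload queries. This works well in their experiments, which have up to 13 attributes. In the worst case, however, $m$ queries have $\min\{2^k,2^m\}$ unions. The same authors point out that no approximation algorithm with a nontrivial guarantee was known for the query cost.

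Their rule uses only the fact that view sizes are monotone. Analytical size estimates satisfy much more. If attribute $a$ has $d_a\ge d$ values and the attributes are independent, the product estimate for view $v$ is $\min\{n,\prod_{a\in v}d_a\}$, where $n$ is the number of raw rows. Below the cap $n$, deleting an attribute divides the size by at least $d$. We call any size function with this property $d$-expanding. For such sizes, with $d>1$ fixed, we prove the following.

1. **Lossless pruning to polynomial size (Theorem 1).** A list of $O(m^\rho)$ views can be computed in polynomial time, where $\rho$ depends only on $d$. Every selection of views and indexes can be moved onto this list without increasing its storage or the cost of any query. We may take $\rho=5$ for $d=2$, $\rho=2$ for $d=5$, and $\rho=1+O(1/d)$ for large $d$. The bound does not involve $k$, $n$ or the widths of the queries.

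2. **The exponent (Theorems 2 and 5).** For integer $d$, no list that serves all frequencies and storage limits can have an exponent below $d/(d-1)$. For the linear relaxation of the model without indexes, this exponent is attained.

3. **Query cost (Theorem 3).** We find views and indexes of cost at most $1+\varepsilon$ times the optimum, using $O(\log(m/\varepsilon))$ times the allowed storage. The time is polynomial in the input and in $2^\ell$, where $\ell$ is the largest number of attributes that one query compares with constants.

4. **Benefit (Theorem 4).** For fixed $\varepsilon>0$, we obtain a $1-1/e-\varepsilon$ fraction of the optimal saving in polynomial time, within the storage limit and for any $\ell$. No better constant is possible unless P = NP (Theorem 6).

Some assumption on the sizes is necessary. For arbitrary tables, Theorem 6 shows that the storage factor in item 3 cannot be brought below $m^{1-\varepsilon}$ unless P = NP, even when $\ell=1$.

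Section 2 defines the problem, and Section 3 constructs the list of views. Section 4 gives the two algorithms, Section 5 proves the lower bounds, and Section 6 concludes.

### 1.1 Related Work

Harinarayan et al. (1996) introduced the view lattice and a greedy algorithm for maximizing the benefit. Gupta et al. (1997) added indexes and obtained the ratio $0.467$ with up to twice the allowed storage; the survey of Zinchenko and Ponomaryov (2024) still lists this ratio for the joint problem. These guarantees hold for arbitrary sizes, but the algorithms scan the whole lattice. Shukla et al. (1998) analyzed a faster rule on the whole lattice under a growth condition similar to ours, with a factor that increases with the number of attributes. Nadeau and Teorey (2002) argued that a scalable method must be polynomial in $k$, and gave a heuristic with such a running time whose quality they assessed empirically.

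For query cost, Karloff and Mihail (1999) proved strong inapproximability on general partial orders. When the candidates are listed explicitly, a logarithmic increase in storage restores near-optimal cost. See Lin and Vitter (1992) and Young (2000) for facility location, and Heeren et al. (2003) for indexes. Our greedy analysis is of this standard kind. What is new is that the candidates can be confined to a short list.

The restriction to unions of queries goes back to Baralis et al. (1997) and is the view-pruning rule of Asgharzadeh Talebi et al. (2013). We know of no earlier lossless rule that keeps polynomially many views for all workloads under the product estimate. We also know of no earlier algorithm with the guarantees above whose running time is polynomial in $k$.

Our proofs borrow from two areas.

- The counting argument of Lemma 1 is related to Shearer's inequality (Chung et al. (1986)) and to bounds based on fractional edge covers (Friedgut and Kahn (1998); Atserias et al. (2013)). Marx (2008) used such covers to enumerate a related family of sets in slightly superpolynomial time. Listing solutions one attribute at a time, as in Lemma 2, follows Grohe and Marx (2014).
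- Definition 4 weakens the notion of a spread measure of Talagrand (2010). The sorting step in Lemma 3 adapts his rounding of fractional covers by singletons; see Proposition 2.1 of Frankston et al. (2022). That argument loses a constant factor in $d$, and we modify it to work for every $d>1$. The recent proof of Talagrand's general rounding conjecture (OpenAI (2026)) is not used.

## 2 Preliminaries

### 2.1 Cost Model

We use the model of Gupta et al. (1997) in the form given by Asgharzadeh Talebi et al. (2013). Let $A=\{1,\dots,k\}$ be the set of attributes. A *view* is a subset $v\subseteq A$, and $\mathrm{size}(v)$ is its number of rows. Sizes are monotone under inclusion, and $\mathrm{size}(\emptyset)=1$. The raw-data view $A$ has $n$ rows and is always available.

We identify a query with the set $q$ of attributes that it groups by or compares with constants. The attributes compared with constants form a subset $w_q\subseteq q$. View $v$ can answer $q$ if $q\subseteq v$, and without an index the cost is $\mathrm{size}(v)$.

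An *index* on $v$ is an ordering $\pi$ of the attributes of $v$. It occupies $\mathrm{size}(v)$ rows. Let $p_\pi(q)$ be the set of attributes in the longest prefix of $\pi$ that lies inside $w_q$. Answering $q$ with this index costs

$$c_q(v,\pi)=\frac{\mathrm{size}(v)}{\mathrm{size}(p_\pi(q))}. \tag{1}$$

**Definition 1.** (Expansion) The sizes are *$d$-expanding* if

$$\mathrm{size}(u)\le d^{-|v\setminus u|}\,\mathrm{size}(v)\qquad\text{whenever } u\subseteq v \text{ and } \mathrm{size}(v)<n. \tag{2}$$

It is enough to check (2) when $|v\setminus u|=1$. The product estimate is $d$-expanding with $d=\min_a d_a$. Definition 1 does not require independence, and it places no condition on views of size $n$.

### 2.2 Problem Statement

The workload $Q$ is a list of $m\ge1$ queries, possibly with repeated attribute sets. Query $q$ has an integer frequency $f_q\ge0$. We write $Q(v)$ for the queries contained in $v$, and $\ell=\max_q|w_q|$.

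**Definition 2.** (Design) A *design* is a set of views that includes $A$, together with a set of indexes on those views. Its *storage* is the total size of its indexes and of its views other than $A$. If $c_q$ is the cheapest cost that it offers for $q$, then its *cost* is $\sum_q f_qc_q$ and its *benefit* is $\sum_q f_q(n-c_q)$.

**Definition 3.** (OLAP-VI problem) Given the sizes, the workload and a limit $b>0$, find a design of minimum cost among those with storage at most $b$. We denote this minimum by OPT.

Thus $b$ is the space available beyond the raw data. Our algorithms obtain individual sizes from a subroutine. "Polynomial time" means polynomial in $k$, $m$ and the bit lengths of the numbers involved, with $d$ a fixed rational.

## 3 A Polynomial Search Space of Views and its Properties

A large view earns its storage only if many queries use nearly all of its attributes. We express this by a small linear system. We then show that few views satisfy the system and that all other views can be eliminated.

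### 3.1 Supported Views

Fix $\theta\in(0,1)$ and $K\ge1$.

**Definition 4.** A view $v$ is *$(\theta,K)$-supported* if there is a probability distribution $\nu$ on $Q(v)$ such that

$$\sum_{q\in Q(v):\,a\notin q}\nu(q)\le\theta\qquad\text{for all } a\in v, \tag{3}$$

$$\nu(q)\le K\,\theta^{|v\setminus q|}\qquad\text{for all } q\in Q(v). \tag{4}$$

Every query is itself a supported view, since $\nu$ can be concentrated on it.

**Lemma 1.** *There are at most $(Km)^{1/(1-\theta)}$ supported views.*

**Proof.** Let $\mathcal S$ be the family of supported views and let $N=|\mathcal S|$. For a set $v$ and an attribute $a$, consider the members of $\mathcal S$ that agree with $v$ on $\{1,\dots,a-1\}$. Let $x_a(v)$ be the fraction of them that contain $a$, or $0$ if there are none. For $v\in\mathcal S$, the chain rule gives

$$\prod_{a\in v}x_a(v)\prod_{a\notin v}\bigl(1-x_a(v)\bigr)=\frac1N. \tag{5}$$

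For each query $q$, generate a random set by scanning $a=1,\dots,k$. Include $a$ if $a\in q$. Otherwise include it with probability $\theta x_a$, where $x_a$ is evaluated at the set built so far. This is well defined because $x_a$ depends only on the attributes before $a$. A set $v\supseteq q$ is generated with probability

$$R_q(v)=\prod_{a\in v\setminus q}\theta x_a(v)\prod_{a\notin v}\bigl(1-\theta x_a(v)\bigr).$$

Fix $v\in\mathcal S$ with its distribution $\nu$, and abbreviate $x_a=x_a(v)$. By (4) and the inequality $1-\theta x\ge(1-x)^\theta$ on $[0,1]$,

$$K\,R_q(v)\ \ge\ \nu(q)\prod_{a\in v\setminus q}x_a\prod_{a\notin v}(1-x_a)^\theta\qquad\text{for } q\in Q(v).$$

The weighted arithmetic–geometric mean inequality, followed by (3) and $0<x_a\le1$ for $a\in v$, gives

$$\sum_{q\in Q(v)}\nu(q)\prod_{a\in v\setminus q}x_a\ \ge\ \prod_{a\in v}x_a^{\,\nu\{q:\,a\notin q\}}\ \ge\ \prod_{a\in v}x_a^{\theta}.$$

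Combining these with (5) yields $K\sum_qR_q(v)\ge N^{-\theta}$. Now sum over $v\in\mathcal S$. Each $R_q$ is a probability distribution, so $Km\ge N^{1-\theta}$. □

**Lemma 2.** *For fixed rational $\theta$ and $K$, the supported views can be listed in polynomial time.*

**Proof.** Let $\mathcal S_i$ be the family of subsets of $\{1,\dots,i\}$ that are supported for the workload of the $m$ sets $q\cap\{1,\dots,i\}$, with repetitions kept. Then $\mathcal S_0=\{\emptyset\}$, and $\mathcal S_k$ is the family we want.

If $v\in\mathcal S_i$, then $v\setminus\{i\}\in\mathcal S_{i-1}$, with the same distribution. Indeed, deleting attribute $i$ preserves containment, removes at most one of the constraints (3), and can only enlarge the right side of (4).

We therefore obtain $\mathcal S_i$ by testing $u$ and $u\cup\{i\}$ for each $u\in\mathcal S_{i-1}$. Each test is a linear feasibility problem with at most $m$ variables. Lemma 1 applies to every $\mathcal S_i$, so there are at most $2k(Km)^{1/(1-\theta)}$ tests. □

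### 3.2 Removing the Other Views

**Observation 1.** *Let $q\subseteq u\subseteq v$. Let $\pi$ be an index on $v$, and let $\pi'$ be the ordering that it induces on $u$. Then $c_q(u,\pi')\le c_q(v,\pi)$.*

Indeed, $p_\pi(q)$ lies in $u$, so it is also a prefix of $\pi'$. The numerator of (1) does not increase and the denominator does not decrease.

**Observation 2.** *If $v$ is not supported, there are numbers $y_a\ge0$ for $a\in v$ and $z_q\ge0$ for $q\in Q(v)$ such that, writing $y(S)=\sum_{a\in S}y_a$,*

$$y(v\setminus q)+z_q\ge1\quad\text{for all } q\in Q(v),\qquad\quad \theta\,y(v)+K\sum_q z_q\theta^{|v\setminus q|}<1. \tag{6}$$

To see this, maximize $\sum_q\nu(q)$ over $\nu\ge0$ subject to (3) and (4). A solution of value at least 1 could be scaled down to a probability distribution, so the maximum is below 1. An optimal dual solution satisfies (6).

The numbers in (6) describe a fractional replacement of $v$ by smaller views. A design must store whole views, so we have to round them without any loss. For $\rho>1$ put

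$$\psi(\rho)=\frac{\rho}{\rho-1}\,\rho^{1/(\rho-1)}.$$

Since $\psi(\rho)\to1$ as $\rho\to\infty$, every $d>1$ admits a rational $\rho$ with $\psi(\rho)<d$. Since $\rho^{1/(\rho-1)}<e$, any $\rho\ge d/(d-e)$ will do when $d>e$. For such a $\rho$, write $\psi=\psi(\rho)$ and set

$$\theta=1-\frac1\rho,\qquad K=\left\lceil\frac{\psi}{d-\psi}\right\rceil. \tag{7}$$

Note that $1/\psi=\theta(1-\theta)^{(1-\theta)/\theta}\le\theta$.

**Lemma 3.** *Let $\psi(\rho)<d$, and let $\theta$ and $K$ be given by (7). If $v$ is not supported, there is a family $\mathcal U$ of proper subsets of $v$ such that every query in $Q(v)$ is contained in a member of $\mathcal U$, and*

$$\sum_{u\in\mathcal U}d^{-|v\setminus u|}\le1.$$

**Proof.** Take $y$ and $z$ from Observation 2, and let $\beta=K\sum_qz_q\theta^{|v\setminus q|}$. Since $v$ is not supported, no query equals $v$. Split $Q(v)$ into $Q_1=\{q:z_q>\beta\}$ and $Q_2=\{q:z_q\le\beta\}$.

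*The queries of $Q_1$.* We put these queries themselves into $\mathcal U$. If $\beta=0$, then $Q_1$ is empty. Otherwise $\sum_{q\in Q_1}\theta^{|v\setminus q|}\le1/K$ by the definition of $\beta$. Since $d\theta>1$ and $|v\setminus q|\ge1$, in either case

$$\sum_{q\in Q_1}d^{-|v\setminus q|}\le\frac1{Kd\theta}\le\frac{\psi}{Kd}. \tag{8}$$

*The queries of $Q_2$.* By (6), each $q\in Q_2$ satisfies $y(v\setminus q)\ge1-\beta>\theta\,y(v)$. List the attributes of $v$ as $a_1,\dots,a_r$ in order of nonincreasing $y$. Put $I_s=\{a_1,\dots,a_s\}$ and $y_{a_{r+1}}=0$. Summation by parts gives

$$0<y(v\setminus q)-\theta\,y(v)=\sum_{s=1}^r(y_{a_s}-y_{a_{s+1}})\bigl(|I_s\setminus q|-\theta s\bigr).$$

Hence there is a least $s$ with $|I_s\setminus q|>\theta s$. Assign to $q$ the binary word of this length $s$ whose ones mark the attributes of $I_s\setminus q$. For each distinct word, put into $\mathcal U$ the set obtained from $v$ by deleting the marked attributes. This set is a proper subset of $v$, and it contains every query assigned to the word.

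By the minimality of $s$, none of these words is a proper prefix of another. Consider a random sequence of independent bits, each equal to one with probability $\theta$. The events that it begins with the various words are disjoint. A word with $i$ ones and $j$ zeros has $i\ge1$ and $j<i(1-\theta)/\theta$, so its event has probability

$$\theta^i(1-\theta)^j\ \ge\ \psi^{-i}.$$

Therefore the sum of $\psi^{-i}$ over the words is at most 1, and

$$\sum_{\text{words}}d^{-i}=\sum_{\text{words}}\psi^{-i}\Bigl(\frac\psi d\Bigr)^{i}\le\frac\psi d. \tag{9}$$

The bounds (8) and (9) add up to $(\psi/d)(1+1/K)$, which is at most 1 by (7). □

**Example 1.** Let $d=5$ and $\rho=2$, so that $\theta=1/2$. Let $v=\{1,\dots,5\}$, and let $Q(v)$ consist of its ten pairs. The numbers $y_a=1/3$ and $z_q=0$ satisfy (6). The resulting words are 1, 011, 00111 and 01011, which give the views $\{2,3,4,5\}$, $\{1,4,5\}$, $\{1,2\}$ and $\{1,3\}$. These views answer all ten queries. If (2) applies to $v$, their total size is at most $32/125$ of $\mathrm{size}(v)$.

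### 3.3 The Reduced Model

**Theorem 1.** *Fix $d>1$ and a rational $\rho>1$ with $\psi(\rho)<d$, and let $K$ be given by (7). From the workload alone, we can compute in polynomial time a list $\mathcal C$ of at most $(Km)^\rho+1$ views with the following property. If the sizes are $d$-expanding, then for every design there is a design that*

*i) has all its views in $\mathcal C$,*

*ii) uses no more storage, and*

*iii) answers every query at no greater cost.*

*In particular, $\mathcal C$ contains the views of an optimal design for every storage limit and all frequencies.*

**Proof.** Let $\mathcal C$ consist of $A$ and the $(\theta,K)$-supported views. Lemmas 1 and 2 give its size and its construction.

Suppose that a design contains views outside $\mathcal C$. Choose one, $v$, with the most attributes, and let $r$ be the number of indexes on it.

If $\mathrm{size}(v)=n$, delete $v$ and turn each of its indexes into an index on $A$ by appending the missing attributes. Neither the storage nor any cost increases.

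If $\mathrm{size}(v)<n$, replace $v$ by the family $\mathcal U$ of Lemma 3. Give each $u\in\mathcal U$ the orderings induced by the $r$ indexes of $v$. By (2), the new objects occupy at most

$$(1+r)\sum_{u\in\mathcal U}\mathrm{size}(u)\ \le\ (1+r)\,\mathrm{size}(v),$$

which is the space released. Every query that used $v$ lies in some $u\in\mathcal U$. Its cost does not increase, by Observation 1 if it used an index and by monotonicity otherwise.

Each step removes one view outside $\mathcal C$ and introduces only views with fewer attributes. The process therefore terminates. □

Consequently, for $d$-expanding sizes, all variables of views outside $\mathcal C$ can be deleted from the IP models of Asgharzadeh Talebi et al. (2013) without changing the optimal value.

When no rounding is needed, the exponent improves. The linear relaxation of the model without indexes is

$$\begin{aligned}
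\min\quad&\sum_q\sum_{v\supseteq q}f_q\,\mathrm{size}(v)\,s_{qv}&&\text{(LP)}\\
\text{subject to}\quad&\sum_{v\supseteq q}s_{qv}=1\quad\text{for all } q,\\
&\sum_{v\ne A}\mathrm{size}(v)\,t_v\le b,\\
&0\le s_{qv}\le t_v\le1,\qquad t_A=1.
\end{aligned}$$

**Theorem 2.** *If the sizes are $d$-expanding, then (LP) has an optimal solution that uses only $A$ and the $(1/d,1)$-supported views. There are at most $m^{d/(d-1)}$ of the latter, and (LP) can be solved in polynomial time.*

**Proof.** We eliminate the other views in order of decreasing cardinality. If such a view $v$ has size $n$, move its assignments $s_{qv}$ to $A$ and set $t_v=0$.

Otherwise take $y$ and $z$ from Observation 2, with $\theta=1/d$ and $K=1$. Place weight $y_a$ on $v\setminus\{a\}$ and weight $z_q$ on $q$, and let $g(u)$ be the total weight placed on $u$. By (6) and (2),

$$\sum_{u\supseteq q}g(u)\ge1\quad\text{for } q\in Q(v),\qquad\quad\sum_ug(u)\,\mathrm{size}(u)\le\mathrm{size}(v).$$

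Increase each $t_u$ by $g(u)t_v$, capping it at 1. Distribute each $s_{qv}$ among the sets $u\supseteq q$ in proportion to $g(u)$, and then set the variables of $v$ to zero. Each $s_{qu}$ grows by at most $g(u)t_v$ and remains at most 1. The solution stays feasible and its cost does not increase. Lemmas 1 and 2 complete the proof. □

**Remark 1.** (Hierarchies) Theorem 1 needs (2) only when $u$ and $v$ are unions of queries. The reason is that, by Observation 1, any view can be shrunk to the union of the queries it contains. This covers dimension hierarchies such as day, month and year. Add to each query the coarser levels of its attributes, which is harmless because views can be enlarged in the same way at no cost. The product estimate then satisfies the weaker condition if each level has at least $d$ times as many values as the next coarser level, and the coarsest has at least $d$ values.

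**Remark 2.** (Gradual saturation) Suppose that (2) is known only for $\mathrm{size}(v)<n/(1+\delta)$. Moving the indexes of the larger views onto $A$ shows that Theorem 1 still holds, with storage and costs multiplied by at most $1+\delta$. This covers the random-table estimate $F(D)=D(1-e^{-n/D})$, where $D=\prod_{a\in v}d_a$ and all $d_a\ge2$. Indeed, $F$ is increasing and $F(D)\ge n/(1+n/D)$. Hence $F(D)<n/(1+\delta)$ forces $n/D>\delta$, and then

$$\frac{F(D/2)}{F(D)}=\frac{1+e^{-n/D}}2<\frac{1+e^{-\delta}}2<1.$$

### 3.4 Numeric Examples

Table 1 lists admissible parameters for Theorem 1. The last column is the lower bound of Theorem 5.

| $d$ | $\rho$ | $\psi(\rho)$ | views kept besides $A$, at most | lower bound on the exponent |
|---|---|---|---|---|
| 2 | 5 | 1.87 | $(15m)^5$ | 2 |
| 3 | 3 | 2.60 | $(7m)^3$ | 3/2 |
| 5 | 2 | 4 | $(4m)^2$ | 5/4 |
| 10 | 3/2 | 6.75 | $(3m)^{3/2}$ | 10/9 |
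| 100 | 21/20 | 55.72 | $(2m)^{1.05}$ | 100/99 |

**Table 1.** Worst-case length of the list $\mathcal C$ for $d$-expanding sizes.

As an illustration, take $d=10$, $k=40$, and all 780 pairs of attributes as queries. These queries have more than $10^{12}$ distinct unions. With $\theta=1/3$, summing (3) over the attributes of $v$ gives $|v|\le3$. The supported views are the 10,660 pairs and triples.

## 4 Approximation Algorithms

Throughout this section the sizes are $d$-expanding and $\mathcal C$ is the list of Theorem 1.

### 4.1 Minimizing the Cost

We first need a way to choose one index. As in Algorithm IPNIDX of Asgharzadeh Talebi et al. (2013), we regard an index as a path through sets of attributes.

**Lemma 4.** *Given a view $v$ and numbers $M_q$, an index $\pi$ on $v$ that maximizes*

$$\mathrm{gain}(v,\pi)=\sum_{q\in Q(v)}\max\{0,\ M_q-f_q\,c_q(v,\pi)\}$$

*can be found in time polynomial in the input and in $2^\ell$.*

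**Proof.** Put $g_q(p)=\max\{0,\ M_q-f_q\,\mathrm{size}(v)/\mathrm{size}(p)\}$, which is nondecreasing in $p$. Form a digraph whose nodes are $\emptyset$ and the subsets of the sets $w_q$ for $q\in Q(v)$. It has at most $m2^\ell$ nodes. There is an arc from $p$ to each node $p'=p\cup\{a\}$ with $a\notin p$, and its weight is

$$\sum_{q\in Q(v):\,p'\subseteq w_q}\bigl(g_q(p')-g_q(p)\bigr)\ \ge\ 0.$$

The prefixes of an index $\pi$ that are nodes form a path from $\emptyset$. By telescoping, $\mathrm{gain}(v,\pi)$ equals $\sum_qg_q(\emptyset)$ plus the weight of this path. Conversely, every path from $\emptyset$ extends to an index. It thus suffices to find a heaviest path in an acyclic digraph. □

**Algorithm 1.** For each power of two $T$ with $1\le T\le2n\sum_qf_q$, do the following.

1. Start with the design $\{A\}$ and with $\sigma=0$.
2. Set $M_q=\min\{2T,f_qc_q\}$, where $c_q$ is the cost of $q$ in the current design.
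3. Among all $v\in\mathcal C$ with $\mathrm{size}(v)\le b$ and all indexes $\pi$ on $v$, maximize $\mathrm{gain}(v,\pi)/\mathrm{size}(v)$. Stop if no pair has positive gain.
4. Add $v$ and $\pi$ to the design, and add $\mathrm{size}(v)$ to $\sigma$. Stop if $\sigma\ge b\ln(4m/\varepsilon)$, and otherwise return to step 2.

Return the cheapest of the designs found.

**Theorem 3.** *Let the sizes be $d$-expanding and let $0<\varepsilon<1$. Algorithm 1 returns a design of cost at most $(1+\varepsilon)\,\mathrm{OPT}$ and storage at most $2b\,(1+\ln(4m/\varepsilon))$. It runs in time polynomial in the input and in $2^\ell$.*

**Proof.** We may assume that some frequency is positive, so that $\mathrm{OPT}\ge1$. Each iteration adds at most $2\,\mathrm{size}(v)\le2b$ to the storage, and the stopping rule gives the storage bound. Each iteration also lowers some $M_q$ to one of at most $|\mathcal C|2^\ell$ possible values. Together with Lemma 4, this gives the running time.

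Consider a run with $\mathrm{OPT}\le T\le2\,\mathrm{OPT}$, and let $\Phi=\sum_qM_q$. Initially $\Phi\le2mT$.

By Theorem 1, some optimal design has all its views in $\mathcal C$. Associate a pair $(v,\pi)$ with each of its indexes. Also associate a pair with each of its views $v\ne A$, using an arbitrary index $\pi$. The sizes $\mathrm{size}(v)$ of these pairs sum to at most $b$.

Every query either has optimal cost $n$, in which case $M_q\le f_qn$, or is answered by one of the pairs at no more than its optimal cost. The gains of the pairs therefore sum to at least $\Phi-\mathrm{OPT}$. So while $\Phi>\mathrm{OPT}$, an iteration that selects $v$ multiplies $\Phi-\mathrm{OPT}$ by at most $1-\mathrm{size}(v)/b$.

If the run stops in step 3, then $\Phi\le\mathrm{OPT}$. If it stops in step 4, then

$$\Phi\ \le\ \mathrm{OPT}+2mT\,e^{-\sigma/b}\ \le\ \mathrm{OPT}+\frac{\varepsilon T}2\ \le\ (1+\varepsilon)\,\mathrm{OPT}.$$

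In both cases $\Phi<2T$. No $M_q$ is then truncated, so $\Phi$ is the true cost of the design. □

The time is polynomial when $\ell=O(\log m)$. If every query has size below $n$, then (2) gives $d^\ell<n$. In that case the time is polynomial in the input and in the number of rows.

### 4.2 Maximizing the Benefit

We use the theorem of Sviridenko (2004): a nonnegative, nondecreasing submodular set function can be maximized under one knapsack constraint to within a factor $1-1/e$ in polynomial time.

**Theorem 4.** *Let the sizes be $d$-expanding and fix $0<\varepsilon<1$. In polynomial time we can find a design with storage at most $b$ whose benefit is at least $1-1/e-\varepsilon$ times the maximum.*

**Proof.** Choose positive integers $h$ and $t$ with $d^{-h}\le\varepsilon/2$ and $1/(t+1)\le\varepsilon/2$. Call an index *short* if its attributes after the first $h$ are in increasing order. A view has at most $k^h$ short indexes. A *bundle* is one of the following:

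- a view $v\in\mathcal C\setminus\{A\}$ with $j\le t$ short indexes, at price $(1+j)\,\mathrm{size}(v)$;
- a single short index on $A$, at price $n$.

There are polynomially many bundles. The benefit of a set of bundles is a sum, over the queries, of the largest benefit that one bundle gives to the query. It is therefore nondecreasing and submodular. The storage of the resulting design is at most the total price.

By Sviridenko's theorem, it remains to find bundles of total price at most $b$ that retain a $(1-\varepsilon/2)^2$ fraction of the maximum benefit. Start from an optimal design with views in $\mathcal C$.

First replace each index by the short index with the same first $h$ attributes. This can affect a query only if those $h$ attributes form a set $p\subseteq w_q$. If $\mathrm{size}(p)=n$, the query still costs 1. Otherwise (2) gives $\mathrm{size}(p)\ge d^h$, and the query costs at most $nd^{-h}$. Either way it keeps a $1-\varepsilon/2$ fraction of its benefit.

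Next credit the benefit of each query to the view or index that answers it. Consider a view $v\ne A$ with $r$ indexes, and put $c=\lfloor r/(t+1)\rfloor$. Delete the $c$ indexes with the least credit. This loses at most a $1/(t+1)$ fraction of the credit of the indexes on $v$. The remaining $r-c\le t(c+1)$ indexes fit into $c+1$ bundles on $v$. Their total price is $(r+1)\,\mathrm{size}(v)$, which is exactly the space that $v$ and its indexes occupied. Finally, each index on $A$ becomes a bundle by itself. □

## 5 Lower Bounds

We first show that the exponent in Theorem 2 is exact, and that the exponent in Theorem 1 is at least as large.

**Theorem 5.** *Let $d\ge2$ be an integer and let $\rho<d/(d-1)$. There are workloads with arbitrarily large $m$, on tables with $d$-expanding sizes, that have the following property. Any list that contains the views of an optimal design for all frequencies and storage limits has more than $m^\rho$ members. The same holds for optimal solutions of (LP).*

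**Proof.** Take the table $\{1,\dots,d\}^k$, so that $\mathrm{size}(v)=d^{|v|}$. Put $j=(d-1)s+1$, where the integer $s\ge1$ is large enough that $(j+s)/j>\rho$. Let $Q$ consist of all $j$-subsets of $A$, and let $k$ tend to infinity.

Fix a view $v$ with $j+s$ attributes. Give frequency 1 to the queries in $Q(v)$ and frequency 0 to the rest, and set $b=\mathrm{size}(v)$. Storing $v$ gives a cost that does not depend on $k$.

A view $u$ with $|u\cap v|=j+i$ answers $\binom{j+i}{j}$ queries of $Q(v)$ and has at least $d^{j+i}$ rows. The ratio $\binom{j+i}{j}d^{-j-i}$ is strictly increasing for $0\le i\le s$, since consecutive terms have quotient $(j+i)/(id)>1$. A proper superset of $v$ answers the same queries of $Q(v)$ with at least $d$ times as many rows. Hence there is a $\delta>0$, independent of $k$, such that every $u\ne v$ answers at most $(1-\delta)|Q(v)|/b$ queries of $Q(v)$ per row.

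A solution that avoids $v$, whether integral or fractional, must therefore send at least a $\delta$ fraction of $Q(v)$ to the raw-data view. No index on that view fits in the storage limit, so the cost is at least $\delta d^k$. For large $k$ this is not optimal.

The list must thus contain all $\binom{k}{j+s}$ such views. Since $m=\binom kj$, their number exceeds $m^\rho$ for large $k$. □

**Remark 3.** There is no analogue of Theorem 1 for lists of indexes. On the same table, take the $k$ queries $A\setminus\{a\}$ with $w_q=q$, and let $b=n$. Give frequency 1 to those with $a\in U$, where $|U|=k/2>d$, and frequency 0 to the rest. At most $d$ of these queries can be stored as views, so a design with no index on $A$ costs at least $n$. A single index on $A$ does better, and it is optimal exactly when $U$ fills its last $k/2$ positions. A list serving all frequencies therefore needs $\binom{k}{k/2}$ indexes. This is why Algorithm 1 generates its indexes as it goes.

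The last theorem uses three known results, each valid unless P = NP and for every fixed $\varepsilon>0$. In polynomial time, one cannot approximate

- maximum coverage within $1-1/e+\varepsilon$ (Feige (1998));
- minimum vertex cover in $\ell$-uniform hypergraphs, for fixed $\ell\ge3$, within $\ell-1-\varepsilon$ (Dinur et al. (2005));
- the chromatic number of an $m$-vertex graph within $m^{1-\varepsilon}$ (Zuckerman (2007)).

**Theorem 6.** *Fix $d>1$, $0<\varepsilon<1$ and $\alpha,\gamma\ge1$. Unless P = NP, no polynomial-time algorithm guarantees any of the following.*

*i) For $d$-expanding sizes: storage at most $b$ and a $1-1/e+\varepsilon$ fraction of the maximum benefit.*

*ii) For $d$-expanding sizes and $\ell\le\alpha+3$: storage at most $\alpha b$ and cost at most $\gamma\,\mathrm{OPT}$.*

*iii) For arbitrary explicitly given tables and $\ell=1$: storage at most $m^{1-\varepsilon}b$ and cost at most $\gamma\,\mathrm{OPT}$.*

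**Proof.** All queries below are nonempty, have frequency 1, and satisfy $w_q=q$.

For (i) and (ii), take $n>\gamma m$ rows, where row $i$ has value $i$ in every attribute. Every nonempty view has size $n$, so the sizes are $d$-expanding. A query costs 1 if it can use an index whose first attribute it contains, and it costs $n$ otherwise. With $b=rn$, maximizing the benefit amounts to choosing $r$ attributes that meet as many queries as possible. This is maximum coverage, which proves (i).

Now let the queries be the edges of a $\lfloor\alpha+3\rfloor$-uniform hypergraph. If it has a vertex cover of size $r$, then $\mathrm{OPT}=m$. A design as in (ii) costs less than $n$, so the first attributes of its at most $\alpha r$ indexes form a vertex cover. Trying every $r$ gives an $\alpha$-approximation, which proves (ii).

For (iii), take a graph with $m$ vertices and at least one edge. Its vertices are the attributes, and each vertex is a query. Choose an integer $s>3\gamma m^3$ of polynomial size. For each edge, include $s^2$ rows that take all pairs of values in $\{1,\dots,s\}$ on its endpoints and are zero elsewhere. Also include $ms$ rows, each of which repeats its own new value in every attribute.

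A nonempty independent set then has size between $ms$ and $3ms$, while a view that contains an edge has size at least $s^2$. Suppose that the graph is $r$-colorable with $r\le m$, and let $b=3msr$. Storing the color classes shows that $\mathrm{OPT}\le3m^2s$.

A design as in (iii) has storage and cost both below $s^2$. It therefore has no index on $A$, and it answers every query from an independent set. It stores at most $3m^{1-\varepsilon}r$ nonempty independent sets. Trying every $r$ approximates the chromatic number within $3m^{1-\varepsilon}$, which is at most $m^{1-\varepsilon/2}$ for large $m$. □

## 6 Conclusion

For $d$-expanding sizes, which include the product estimate, the exponential size of the view lattice is not an obstacle to view and index selection. Under this assumption we obtained:

- a polynomial list of views, computed from the workload alone, that preserves a global optimum of the integer model;
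- the exact exponent $d/(d-1)$, for integer $d$, of such a list for the linear relaxation without indexes;
- a polynomial-time algorithm for the benefit whose ratio approaches the best possible value $1-1/e$;
- near-optimal query cost with logarithmically more storage, in time polynomial in the input and in $2^\ell$.

Three questions remain. For integer $d\ge3$, the best exponent for the integer model lies between $d/(d-1)$ and $d/(d-e)$, and we have not determined it. We do not know whether the dependence on $2^\ell$ in Theorem 3 can be removed. Finally, our bounds are worst-case bounds, and we have not measured the length of the list on benchmark workloads.

## References

Asgharzadeh Talebi, Z., Chirkova, R., Fathi, Y. (2013). An integer programming approach for the view and index selection problem. *Data & Knowledge Engineering* 83.

Atserias, A., Grohe, M., Marx, D. (2013). Size bounds and query plans for relational joins. *SIAM J. Comput.* 42.

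Baralis, E., Paraboschi, S., Teniente, E. (1997). Materialized view selection in a multidimensional database. *Proc. VLDB*.

Chung, F., Graham, R., Frankl, P., Shearer, J. (1986). Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A* 43.

Dinur, I., Guruswami, V., Khot, S., Regev, O. (2005). A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34.

Feige, U. (1998). A threshold of ln n for approximating set cover. *J. ACM* 45.

Frankston, K., Kahn, J., Park, J. (2022). On a problem of M. Talagrand. *Random Structures & Algorithms* 61. arXiv:2105.10905.

Friedgut, E., Kahn, J. (1998). On the number of copies of one hypergraph in another. *Israel J. Math.* 105.

Grohe, M., Marx, D. (2014). Constraint solving via fractional edge covers. *ACM Trans. Algorithms* 11.

Gupta, H., Harinarayan, V., Rajaraman, A., Ullman, J. D. (1997). Index selection for OLAP. *Proc. ICDE*.

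Harinarayan, V., Rajaraman, A., Ullman, J. D. (1996). Implementing data cubes efficiently. *Proc. SIGMOD*.

Heeren, C., Jagadish, H. V., Pitt, L. (2003). Optimal indexing using near-minimal space. *Proc. PODS*.

Karloff, H., Mihail, M. (1999). On the complexity of the view-selection problem. *Proc. PODS*.

Lin, J.-H., Vitter, J. S. (1992). ε-approximations with minimum packing constraint violation. *Proc. STOC*.

Marx, D. (2008). Closest substring problems with small distances. *SIAM J. Comput.* 38.

Nadeau, T. P., Teorey, T. J. (2002). Achieving scalability in OLAP materialized view selection. *Proc. DOLAP*.

OpenAI (2026). Integral and fractional expectation thresholds are equivalent. Preprint, github.com/openai/math.

Shukla, A., Deshpande, P., Naughton, J. F. (1998). Materialized view selection for multidimensional datasets. *Proc. VLDB*.

Sviridenko, M. (2004). A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.* 32.

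Talagrand, M. (2010). Are many small sets explicitly small? *Proc. STOC*.

Young, N. E. (2000). K-medians, facility location, and the Chernoff–Wald bound. *Proc. SODA*.

Zinchenko, S., Ponomaryov, D. (2024). The selection problem in multi-query optimization: a comprehensive survey. arXiv:2412.11828.

Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3.
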